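# Two Noise Levels Identify a Bayesian Observer with an Unknown Loss Function

Claude

*Autonomous unpublished manuscript*

## Contents

1. Setting and Main Results
2. Analytically Solvable Models
3. Identifiability Theorems
4. Identifiability in Other Situations

## 1 Setting and Main Results

A Bayesian observer model explains behavior through an encoding, a prior and a loss function. A long-standing objection is that these can be traded against one another [1, 4]. Hahn, Wang and Wei [6] showed that varying the sensory noise generically resolves the trade-off, provided the loss is one of finitely many powers of the error. However, measured losses need not be powers [8], and asymmetric costs can imitate priors [15]. A fitted prior might therefore reflect the modeler's list of losses.

Here, we leave the whole loss function unknown. On an interval, any two noise levels identify all three components exactly, for every piecewise analytic model with a symmetric loss. Allowing asymmetry leaves a single explicit parameter free. On a circle, no finite set of noise levels always suffices, but a suitable infinite sequence does, outside an explicit finite-dimensional set of priors.

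### 1.1 Model of Encoding-Decoding Cascade

On the interval $\mathcal X=[0,1]$, a stimulus $\theta$ is encoded as $m=F(\theta)+\sigma Z$, with $Z$ standard normal. With prior density $\Pi$ and $s=\sigma^{-2}$, the posterior is proportional to
$$P_m(\theta)=\Pi(\theta)\exp\big(smF(\theta)-sF(\theta)^2/2\big).\tag{1}$$
On the circle $\mathcal X=\mathbb R/2\pi\mathbb Z$, the noise is von Mises with concentration $\kappa=\sigma^{-2}$, and $P_m(\theta)=\Pi(\theta)e^{\kappa\cos(m-F(\theta))}$.

The *decoding function* $f$ assigns to $m$ a minimizer over $a\in\mathcal X$ of
$$R_m(a)=\int_{\mathcal X}\ell(\theta-a)P_m(\theta)\,d\theta .$$
With probability $\gamma<1$, the response is a uniform guess. Otherwise it is $f(m)$ plus Gaussian (or von Mises) motor noise of magnitude $\tau>0$. We also allow $\tau=\gamma=0$. Only $\sigma$ varies between experimental conditions, and all components are unknown.

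### 1.2 Regularity Assumptions

A function is *piecewise analytic* if its domain splits into finitely many intervals, on each of which it agrees with a function analytic near the closure of that interval. Jumps are allowed, and values at break points are ignored. We write
$$\ell(u)=\int_0^u\psi,\qquad \psi(u)=\operatorname{sgn}(u)\,|u|^{p-1}b(u),\qquad b_\pm=b(0\pm).\tag{2}$$

An **interval model** satisfies the following.

1. $F$ is continuous and piecewise analytic, with $F(0)=0$, $F(1)=1$ and $\inf F'>0$.
2. $\Pi$ is piecewise analytic, with $\inf\Pi>0$.
3. Equation (2) holds on $[-1,1]$, with real $p>0$, piecewise analytic $b$ and $\inf b>0$.

A **circular model** satisfies the following.

1. $F$ is a $C^\infty$ orientation-preserving diffeomorphism with $F(0)=0$.
2. $\Pi$ is $C^\infty$ and positive.
3. $\ell$ is Lipschitz and positive away from $0$. Near $0$, (2) holds with $p\ge1$, $b\in C^\infty$ and $b(0)=1$.

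**Note on Generality.** Interval models include histogram, spline and Gaussian mixture priors. They include all $L_p$, quantile, expectile, Huber, LINEX and inverted Gaussian losses. Neither symmetry nor convexity is assumed.

### 1.3 Statement of Results

**Theorem 1 (Two Levels Suffice on an Interval).** *Consider an interval model observed at any two noise levels $\sigma_1\ne\sigma_2$. Suppose a second interval model has the same response distributions at every stimulus in both conditions. Then the two have the same encoding, noise levels, motor noise and guessing rate. Moreover, for some $t\in\mathbb R$,*
$$\tilde\Pi(\theta)\propto e^{t\theta}\,\Pi(\theta),\qquad \tilde\psi(u)\propto e^{-tu}\,\psi(u).\tag{3}$$
*If both losses are symmetric, then $\tilde\Pi=\Pi$ and $\tilde\ell\propto\ell$.*

The tilt (3) is unavoidable (Section 2.1). The next result adds MAP observers, who report a posterior mode. With these admitted as competitors, two is exactly the number of levels needed.

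**Theorem 2 (One Level Never Suffices).** *For every interval model and every noise level, some MAP observer has the same response distributions. No MAP observer, whatever its prior, matches an interval model at two levels.*

**Theorem 3 (Circular Spaces).**

*(a) For every finite set of noise levels, there is a symmetric analytic loss under which a continuum of analytic priors give identical responses.*

*(b) For each encoding $F$ there is a set $\Omega_F$ of priors, a finite union of exponential families with at most six parameters each, such that the following holds. Let a circular model with $\Pi\notin\Omega_F$ be observed at concentrations $\kappa_n$ with*
$$\inf_n(\kappa_{n+1}-\kappa_n)>0,\qquad \sum_n 1/\kappa_n=\infty .$$
*Any circular model that has the same response distributions, at concentrations $\tilde\kappa_n\to\infty$, has the same encoding, prior and loss.*

Part (b) applies, for example, to $\sigma_n^2=\sigma_1^2/n$. It needs no analyticity.

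### 1.4 Background

Theorems 3 and 4 of [6] treat a finite list of exponents. They recover the prior with error $O(\sigma^2)$ as the noise vanishes, outside a null set of models. The idea of comparing noise levels comes from that work, and our Lemma 2 is a variant of its Theorem 1. Paninski [12] infers a nonparametric prior when payoffs are known. Lieli and Stinchcombe [9] recover a nonparametric loss when the forecaster's conditional distributions are known. In our setting, neither is known.

For squared loss, the first half of Theorem 2 is due to Gribonval [5]. The second half is due to Liu [10], for all nondegenerate compactly supported priors in any dimension. Theorem 3(a) adapts the oscillating priors of Barnes et al. [2].

**Note on Limitations.** Our proofs use entire response distributions, including their tails, whereas Theorems 3 and 4 of [6] use two moments. We obtain consistent estimation (Section 4.2), but no rates. We do not know whether Theorem 1 holds for merely smooth models, and $\Omega_F$ may contain identifiable priors.

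## 2 Analytically Solvable Models

Three examples account for the qualifications in the theorems.

### 2.1 Exponential Tilt (Prior and Asymmetric Loss Confounded)

The transformation (3) multiplies $R_m'(a)$ by a positive multiple of $e^{ta}$. If $\ell$ is convex, $R_m'$ is strictly increasing and has a single zero. The two models then have the same decoding function at every noise level. For instance, the LINEX loss with $\psi(u)=e^{2u}-1$ is a tilt of the symmetric loss with $\psi(u)=2\sinh u$.

### 2.2 Finitely Many Levels on the Circle (Proof of Theorem 3(a))

Given distinct $\kappa_1,\dots,\kappa_N$, take $F(\theta)=\theta$ and
$$\Pi(\theta)\propto1+t\cos k\theta\quad(|t|\le\tfrac12),\qquad
\psi(u)=\sin u\,\Big(1+\sin u\,\sin ku\sum_jc_je^{\kappa_j\cos u}\Big).$$
Choose the $c_j$ so that $\int\psi(u)\sin(ku)e^{\kappa_i\cos u}du=0$ for all $i$. As $k\to\infty$, the matrix of this linear system tends to the positive definite Gram matrix $\frac12\int\sin^2u\,e^{(\kappa_i+\kappa_j)\cos u}du$. Its right side decays faster than any power of $k$. Hence the system is solvable for large $k$, and $\psi\to\sin$ with all derivatives.

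By construction, $R_m'(m)=0$ at each level. By the Riemann–Lebesgue lemma, $A\mapsto R_m(m+A)$ converges in $C^2$ to $C_1-C_2\cos A$ with $C_2>0$, uniformly in $m$ and $t$. Thus, for large $k$, we have $f(m)=m$ at all $N$ levels and for all $t$. ∎

### 2.3 Elliptical Encoding (Prior and Loss Confounded at All Levels)

Let $G=F^{-1}$ send $x$ to the angle of the vector $(r\cos x,r^{-1}\sin x)$, where $r>0$. Taking determinants gives
$$\sin(G(y)-G(x))=\sqrt{G'(x)G'(y)}\,\sin(y-x).$$
Take $\psi(u)=\operatorname{sgn}(\sin u)|\sin u|^{p-1}$ and $\Pi\propto (F')^{(p+1)/2}$. Then $-R_m'(G(x))$ is a positive multiple of $\int\psi(y-x)e^{\kappa\cos(y-m)}dy$, which has the sign of $\sin(m-x)$. Hence $f=G$ for all $p\geq1$ and all $\kappa$. An exceptional set is therefore necessary on the circle.

## 3 Identifiability Theorems

### 3.1 Recovering the Encoding and the Decoding Function

We begin with interval models. The risk is $C^1$, and we call $B(a,m)=0$ the *balance equation*, where
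$$B(a,m):=-R_m'(a)=\int_0^1\psi(\theta-a)P_m(\theta)\,d\theta .$$
The following monotonicity is classical [7, 13].

**Lemma 1.** *Every estimate lies in $(0,1)$ and solves the balance equation. For each $a\in(0,1)$, exactly one $m$ solves it. Every choice of $f$ is strictly increasing.*

*Proof.* The first claim follows from $B(0,m)>0>B(1,m)$. Since $\psi(\theta-a)$ and $F(\theta)-F(a)$ have the same sign, $e^{-smF(a)}B(a,m)$ increases strictly in $m$, from $-\infty$ to $\infty$. This gives the second claim.

Let $a$ be optimal at $m$, and let $m'>m$ and $a'<a$. Then $\int_x^aB(y,m)dy\ge0$ for all $x\le a$. The weight $\omega(y)=e^{s(m'-m)F(y)}$ is positive and increasing, so integration by parts gives
$$\int_{a'}^aB(y,m')\,dy>\int_{a'}^a\omega(y)B(y,m)\,dy\ge0 .$$
Thus $a'$ is not optimal at $m'$. By the second claim, neither is $a$. ∎

**Lemma 2.** *The response distributions at one level determine $\tau,\gamma,\sigma$ and $F$. They determine $f$ outside a countable set.*

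*Proof.* Estimates are bounded, so the Gaussian tail of the response gives $\tau$. If $\tau>0$, the jump of the response density at $0$ gives $\gamma$. Subtracting guesses and deconvolving yields
$$\mathbb P(f(m)\le a\mid\theta)=\Phi\big((m^*(a)-F(\theta))/\sigma\big),\qquad m^*(a)=\sup\{m:f(m)\le a\},$$
where $\Phi$ is the normal distribution function. Choose $a$ for which this probability lies in $(0,1)$. The stimuli $\theta=0,1$ give $\sigma$, and the remaining stimuli give $F$. Varying $a$ gives $m^*$, and hence $f$ at its continuity points. ∎

### 3.2 Proof of Theorem 1

We study estimates close to an endpoint, where the posterior is nearly exponential. At each Taylor order there are four unknowns: the prior at the two endpoints, and the loss on the two sides of zero. Two levels at two endpoints supply four equations. We will show that only the first-order system is singular, and that its kernel is the tilt.

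Say $s_2>s_1$. Put $H=F/F'(0+)$, and parameterize large negative $m$ at level $i$ by $s_imF'(0+)=-1/\varepsilon$. Absorb the common factor $e^{-s_1F^2/2}$ into both priors. The posteriors at the two levels become
$$\Pi e^{-H/\varepsilon}\quad\text{and}\quad\Pi e^{-H/\varepsilon-Q},\qquad Q(\theta)=\eta\theta^2+O(\theta^3),\quad\eta>0,\tag{4}$$
where in fact $Q=\eta H^2$. Let $a_1(\varepsilon),a_2(\varepsilon)$ be the estimates of the first model, and define
$$E_\nu(c)=\frac1{\Gamma(\nu)}\int_0^cu^{\nu-1}e^u\,du .$$

Substitute $\theta=\varepsilon Y$ and $a=\varepsilon X$. For bounded $X$, the balance equations at the two levels read $\Psi(X,\varepsilon,0)=O(\varepsilon^\infty)$ and $\Psi(X,\varepsilon,\varepsilon^2)=O(\varepsilon^\infty)$, where
$$\Psi(X,\varepsilon,\zeta)=\int_0^\infty\operatorname{sgn}(Y-X)|Y-X|^{p-1}b(\varepsilon(Y-X))\,\Pi(\varepsilon Y)\,e^{-H(\varepsilon Y)/\varepsilon-\zeta Q(\varepsilon Y)/\varepsilon^2}dY .$$
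Here $O(\varepsilon^\infty)$ means smaller than every power. We have replaced $\Pi,H,Q$ and the two branches of $b$ by smooth functions on a half-line that agree with them near $0$. We choose these with bounded derivatives, $\inf H'>0$ and $Q\ge0$. The replacement has an exponentially small effect.

Substituting $Y=X+u$ on $Y>X$, and $Y=X(1-u)$ on $Y<X$, shows that $\Psi$ is smooth for $X>0$ and $\varepsilon,\zeta\ge0$. It is also continuous at $X=0$. Finally,
$$\Psi(X,0,0)=\Pi(0+)\,\Gamma(p)\,e^{-X}\big(b_+-b_-E_p(X)\big).\tag{5}$$

**Lemma 3.** *Let $c>0$ solve $E_p(c)=b_+/b_-$. There is a smooth solution $X(\varepsilon,\zeta)$ of $\Psi=0$ with $X(0,0)=c$, and*
$$a_1(\varepsilon)=\varepsilon X(\varepsilon,0)+O(\varepsilon^\infty),\qquad a_2(\varepsilon)=\varepsilon X(\varepsilon,\varepsilon^2)+O(\varepsilon^\infty).$$

*Proof.* We have $\ell(u)\asymp|u|^p$. Under (4), the risk of $a=0$ is $O(\varepsilon^{p+1})$, while the risk of $a>2\varepsilon$ is at least a constant times $\varepsilon a^p$. Thus $a_i/\varepsilon$ is bounded, and by (5) it tends to $c$. Since $\partial_X\Psi(c,0,0)<0$, the implicit function theorem concludes. ∎

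*Proof of the theorem.* By Lemma 2, it remains to prove (3). That lemma also gives the only fact about the second model that we use:

> (∗) For all small $\varepsilon$ outside a countable set, $a_1(\varepsilon)$ and $a_2(\varepsilon)$ satisfy the second model's balance equations. The same holds at the right endpoint.

The right endpoint is reduced to the left by $\theta\mapsto1-\theta$, which replaces $b(u)$ by $b(-u)$. Let $c'$ be the constant of Lemma 3 there.

**Step 1: Leading order.** By (5) and (∗),
$$E_p(c)E_p(c')=1=E_{\tilde p}(c)E_{\tilde p}(c').$$
By Lemma 4 below, $(E_\nu(c)E_\nu(c'))^{1/\nu}$ is strictly decreasing in $\nu$. Hence $\tilde p=p$, and
$$E_\nu(c)E_\nu(c')<1\quad\text{for all }\nu>p.\tag{6}$$
It follows that $\tilde b_+/\tilde b_-=b_+/b_-$. Rescaling and tilting the second model preserve (∗). We may therefore assume $\tilde b_\pm=b_\pm$ and $\tilde b'(0+)=b'(0+)$. We will show that the losses are then equal and the priors proportional.

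**Step 2: All Taylor coefficients.** Suppose one of the four one-sided Taylor series below is nonconstant. Let $k\ge1$ be the first order at which this occurs, so that as $u\downarrow0$,
$$\log\frac{\tilde\Pi}{\Pi}(u)=\text{const}+ru^k+\cdots,\qquad
\log\frac{\tilde\Pi}{\Pi}(1-u)=\text{const}+r'u^k+\cdots,\qquad
\log\frac{\tilde b}{b}(\pm u)=\rho_\pm u^k+\cdots,$$
with $(r,r',\rho_+,\rho_-)\neq0$. Scale $\tilde\Pi$ so that $\tilde\Pi(0+)=\Pi(0+)$. Then $\tilde\Psi-\Psi$ vanishes to order $k$ at $\varepsilon=0$, so
$$K(\varepsilon,\zeta)=\varepsilon^{-k}(\tilde\Psi-\Psi)\big(X(\varepsilon,\zeta),\varepsilon,\zeta\big)$$
is smooth. By (∗) and Lemma 3, both $K(\varepsilon,0)$ and $K(\varepsilon,\varepsilon^2)$ are $O(\varepsilon^\infty)$. Hence
$$K(0,0)=\partial_\zeta K(0,0)=0.\tag{7}$$
Let $\psi_0(u)=\pm b_\pm|u|^{p-1}$ for $\pm u>0$. With $X=X(0,\zeta)$, we have
$$K(0,\zeta)=\Pi(0+)\int_0^\infty\psi_0(Y-X)\big[rY^k+\rho_+(Y-X)_+^k+\rho_-(X-Y)_+^k\big]e^{-Y-\eta\zeta Y^2}dY.\tag{8}$$

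Lemma 5 below eliminates $r$ from (7). Applied at both endpoints, it gives
$$b_+\rho_+=-T\,b_-\rho_-,\qquad b_-\rho_-=-T'\,b_+\rho_+,$$
where $-E_{p+k}(c)<T\le E_{p+k-1}(c)$, and likewise for $T'$ with $c'$.

If $k\ge2$, then (6) gives $TT'<1$, so $\rho_+=\rho_-=0$. If $k=1$, then $\rho_+=0$ by our normalization and $T=E_p(c)>0$, so again $\rho_-=0$. Lemma 5 now gives $r=r'=0$, a contradiction.

By analyticity, $\tilde\psi=\psi$ near $0$, and $\tilde\Pi/\Pi$ is constant near each endpoint.

**Step 3: Crossing the break points.** Keep the scaling $\tilde\Pi(0+)=\Pi(0+)$, and put $\chi=\tilde\psi-\psi$ and $d=\tilde\Pi-\Pi$. Let $(0,\theta_0)$ be the largest interval on which both vanish, and suppose $\theta_0<1$. For some integer $j\ge0$ and $(\chi_0,d_0)\ne0$, as $v\downarrow0$,
$$\chi(\theta_0+v)=\chi_0v^j+O(v^{j+1}),\qquad d(\theta_0+v)=d_0v^j+O(v^{j+1}).$$
Subtracting the balance equations of the two models gives, for $i=1,2$ and small $\varepsilon$ as in (∗),
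$$\int_{\theta_0}^1\big[\chi(\theta-a_i)\tilde\Pi(\theta)+\psi(\theta-a_i)d(\theta)\big]e^{-H(\theta)/\varepsilon-(i-1)Q(\theta)}d\theta=0 .$$

Substitute $\theta=\theta_0+\varepsilon Y$, and divide by $\varepsilon^{j+1}$ and by the value of the exponential at $\theta_0$. The exponent becomes
$$-\frac{H(\theta_0+\varepsilon Y)-H(\theta_0)}{\varepsilon}-\zeta\,\frac{Q(\theta_0+\varepsilon Y)-Q(\theta_0)}{\varepsilon},\qquad\zeta=(i-1)\varepsilon .$$
As for $\Psi$, the integral equals a smooth function $J(a_i/\varepsilon,\varepsilon,\zeta)$ up to $O(\varepsilon^\infty)$. Between the two levels, $\zeta$ changes by $\varepsilon$, while $a_i/\varepsilon$ changes only by $O(\varepsilon^2)$. Hence $J(c,0,0)=\partial_\zeta J(c,0,0)=0$.

Since $Q'(\theta_0+)>0$, this says that $\chi_0\mu_1+d_0\mu_2$ has zero mass and zero first moment on $(0,\infty)$. Here, with $h=H'(\theta_0+)$,
$$\mu_1=\tilde\Pi(\theta_0+)\,1_{Y>c}\,(Y-c)^je^{-hY},\qquad
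\mu_2=\big(\psi(\theta_0-)1_{Y<c}+\psi(\theta_0+)1_{Y>c}\big)Y^je^{-hY}.$$
So these two positive densities, once normalized, have the same mean.

The mean of $\mu_1$ is $c+(j+1)/h$. Under $\mu_2$ conditioned on $Y>c$, the variable $Y-c$ is a mixture of gamma variables of rate $h$ and shape at most $j+1$. Also, $\mu_2$ has positive mass below $c$. Its mean is therefore strictly smaller, a contradiction.

Thus $\theta_0=1$. The same argument at the right endpoint gives $\tilde\psi=\psi$ on $(-1,0)$. Undoing the normalization yields (3). If $\psi$ and $\tilde\psi$ are both odd, then $t=0$. ∎

### 3.3 Auxiliary Calculations

Two lemmas remain. The first is a special case of moment inequalities for log-concave functions [3].

**Lemma 4.** *For $c>0$, $E_\nu(c)^{1/\nu}$ is strictly decreasing in $\nu>0$.*

*Proof.* Fix $p>0$, and choose $z>0$ with $z^{-p}=E_p(c)$. The function $v(u)=e^u1_{u<c}-e^{-zu}$ is positive on $(0,c)$ and negative afterwards, and $\int_0^\infty u^{p-1}v=0$. For $\nu>p$ it follows that $\int_0^\infty(u^{\nu-p}-c^{\nu-p})u^{p-1}v<0$. This says $E_\nu(c)<z^{-\nu}$. ∎

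**Lemma 5.** *We have $\partial_\zeta X(0,0)=-\eta c(c+p+1)$. If (7) holds, then $b_+\rho_+=-Tb_-\rho_-$ for some $T$ with*
$$-E_{p+k}(c)<T\le E_{p+k-1}(c),$$
*with equality on the right when $k=1$. If also $\rho_\pm=0$, then $r=0$.*

*Proof.* Rescaling $\zeta$, we take $\eta=1$. Put $U=Y-c$, $U_\pm=\max(\pm U,0)$, and
$$\langle h\rangle=\int_0^\infty\psi_0(U)\,h(Y)\,e^{-Y}dY .$$
Then $\langle1\rangle=0$. Since $(U\psi_0(U))'=p\psi_0(U)$, integrating the derivative of $YU\psi_0he^{-Y}$ gives
$$\big\langle h\,(Y^2-(c+p+1)Y+c)\big\rangle=\langle YUh'\rangle .\tag{9}$$

Let $t(\zeta)=X(0,\zeta)/c$ and $\varphi=rY^k+\rho_+U_+^k+\rho_-U_-^k$. Rescaling $Y$ by $t$ in $\Psi=0$ and in (8) yields
$$\big\langle e^{-(t-1)Y-\zeta t^2Y^2}\big\rangle=0,\qquad
K(0,\zeta)=\Pi(0+)\,t^{p+k}\big\langle\varphi\,e^{-(t-1)Y-\zeta t^2Y^2}\big\rangle .$$
The first equation, with (9) for $h=1$, gives $t'(0)=-\langle Y^2\rangle/\langle Y\rangle=-(c+p+1)$. By (9) for $h=\varphi$, condition (7) then becomes
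$$\langle\varphi\rangle=0,\qquad\langle YU\varphi'\rangle=0.\tag{10}$$

Define
$$A_k=\langle Y^k\rangle,\qquad S_k=\langle U_+^k\rangle=b_+e^{-c}\Gamma(p+k),\qquad N_k=b_-e^{-c}\Gamma(p+k)E_{p+k}(c).$$
We have $A_0=0$. For $k\ge1$, $A_k=\langle Y^k-c^k\rangle>0$ and $\langle U_-^k\rangle=-N_k$. Moreover,
$$\begin{aligned}
\langle UY^k\rangle-(p+k)\langle Y^k\rangle&=-ckA_{k-1},\\
\langle YU_+^k\rangle-(p+k)\langle U_+^k\rangle&=cS_k,\\
\langle YU_-^k\rangle-(p+k)\langle U_-^k\rangle&=c(p+k-1)N_{k-1}.
\end{aligned}$$
The first identity is (9) for $h=Y^{k-1}$. The second follows from $S_{k+1}=(p+k)S_k$. The third follows from $N_{i+1}+(p+i)N_i=b_-c^{p+i}$, used for $i=k$ and $i=k-1$. Thus (10) reads
$$A_kr+S_k\rho_+-N_k\rho_-=0,\qquad -kA_{k-1}r+S_k\rho_++(p+k-1)N_{k-1}\rho_-=0 .$$
Add $\omega=kA_{k-1}/A_k\ge0$ times the first equation to the second. This gives the claimed relation, with
$$T=\frac{E_{p+k-1}(c)-\omega E_{p+k}(c)}{1+\omega}.$$
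The bounds follow, and $\omega=0$ when $k=1$. The last claim follows from $A_k>0$. ∎

### 3.4 Proof of Theorem 2

**One level.** By Lemmas 1 and 3, $m^*$ is finite, continuous and nondecreasing on $(0,1)$. It tends to $-\infty$ at $0$ and to $\infty$ at $1$. Define
$$\log\tilde\Pi(\theta)=\text{const}+s\int_{1/2}^\theta\big(F(a)-m^*(a)\big)F'(a)\,da .$$
This prior increases near $0$ and decreases near $1$, so it extends continuously to $[0,1]$. With encoding $F$, its log-posterior has derivative $s(m-m^*(\theta))F'(\theta)$. Hence $f(m)$ is a posterior mode, and it is the only one for all but countably many $m$.

**Two levels.** Suppose a MAP observer matches at both levels. Its decoding functions are nondecreasing, as one sees by comparing the optimality inequalities at two values of $m$. The proof of Lemma 2 therefore applies. The observer has the same $F$ and $\sigma_i$, and by monotonicity its estimates obey the expansions of Lemma 3.

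We use the scaling relation for modes, as in [10]. Let $a=a_1(\varepsilon)$ and $1/\varepsilon'=1/\varepsilon-2\eta H(a)$. The level-2 posterior at $\varepsilon'$ is proportional to the level-1 posterior at $\varepsilon$ times $e^{-\eta(H-H(a))^2}$. Hence $a_2(\varepsilon')=a_1(\varepsilon)$.

On the other hand, $\varepsilon'=\varepsilon+2\eta c\varepsilon^3+O(\varepsilon^4)$, so Lemmas 3 and 5 give
$$a_2(\varepsilon')-a_1(\varepsilon)=\eta c\,(c-p-1)\,\varepsilon^3+O(\varepsilon^4).$$
Thus $c=p+1$, and likewise $c'=p+1$. But $E_p(p+1)>(p+1)^p/\Gamma(p+1)>1$, which contradicts $E_p(c)E_p(c')=1$. ∎

### 3.5 Proof of Theorem 3(b)

A circle has no endpoints, so a different argument is needed. We convert the balance equations into an identity that links the loss on the two sides of zero.

#### 3.5.1 Definition of the Exceptional Set

Lift $G=F^{-1}$ to $\mathbb R$. Put $g=G'$, $L=\log g$, $q=(\Pi\circ G)\,g$ and $V=\log q$. We say $\Pi\in\Omega_F$ if either
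$$V'''+V'\in\mathcal S:=\operatorname{span}\{L'''+L',\ L'(1+L''),\ g''+g,\ gg',\ g^3\},\tag{11}$$
or $g$ is nonconstant and has a period $u\in(0,\pi)$ for which
$$V(\cdot+u)-V(\cdot-u)-2\sin(u)V'\in\operatorname{span}\{1,\ g,\ L',\ g'/g^2\}.\tag{12}$$

Both left sides have mean zero. By Fourier expansion, both vanish only for $V\in\operatorname{span}\{1,\cos,\sin\}$; for (12), this uses $|\sin ku|<|k|\sin u$ when $|k|\ge2$. A nonconstant $g$ has finitely many periods in $(0,\pi)$. Hence $\Omega_F$ has the form claimed. For uniform encoding, it consists exactly of the von Mises priors, including the uniform prior.

#### 3.5.2 Auxiliary Calculations: A Reflection Identity

**Lemma 6.** *For large $\kappa$, $f$ is a diffeomorphism and $f=G+O(\kappa^{-1/2})$. In Theorem 3(b), the two models have the same $F$, and the same $\kappa_n$ and $f_n$ for large $n$.*

*Proof.* As in Lemma 3, comparing risks shows that every minimizer is $G(m)+A/\sqrt\kappa$ with $A$ bounded. Up to a factor, the risk is
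$$\int_{|u|<\pi\sqrt\kappa}\kappa^{p/2}\ell(u/\sqrt\kappa)\,\Pi(\theta)\,e^{\kappa(\cos(F(\theta)-m)-1)}du,\qquad\theta=G(m)+\frac{A+u}{\sqrt\kappa}.$$
Derivatives in $(A,m)$ fall only on smooth factors and have Gaussian bounds. So this converges in $C^2$ on compact sets to a positive multiple of $\mathbb E|g(m)Z-A|^p$, whose second derivative in $A$ is positive. The minimizer $A(m)$ is therefore unique and has bounded derivative. This gives $f'=g+O(\kappa^{-1/2})>0$.

The law of the response is the law of the estimate convolved with a fixed mixture of motor noise and guessing. That mixture is the limit of the response laws at $\theta=0$ as $n\to\infty$. Its Fourier coefficients are nonzero, so it can be removed.

The log ratio of the estimate's densities at stimuli $\theta$ and $0$, evaluated at $f(m)$, is $\kappa[\cos(m-F(\theta))-\cos m]$. Its maximum, $2\kappa\sin(F(\theta)/2)$, determines $\kappa$ and $F$. The stimuli with $F(\theta)=\pi$ and $\pi/2$ then give $m$ as a function of $f(m)$. ∎

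Fix $x$ and let $f_n(m_n)=G(x)$. Put $\lambda_n=\kappa_n\sin(m_n-x)$ and $s_n=\kappa_n\cos(m_n-x)$. The balance equation says that $w(z)=\psi(G(x+z)-G(x))\,q(x+z)$ is a solution $v$ of
$$\int_{-\pi}^\pi v(z)\,e^{\lambda_n\sin z-s_n(1-\cos z)}dz=0\quad\text{for all large }n.\tag{13}$$

Near $0$, $w(z)\propto\operatorname{sgn}(z)|z|^{p-1}\exp(h_1z+h_2z^2+h_3z^3+\cdots)$. Writing $\log b(u)=b_1u+b_2u^2+b_3u^3+\cdots$, Taylor expansion gives
$$\begin{aligned}
h_1&=V'+\tfrac{p-1}2L'+b_1g,\\
h_3&=\tfrac16V'''+\tfrac{p-1}{24}(L'''+L'L'')+\tfrac16b_1g''+b_2gg'+b_3g^3 .
\end{aligned}\tag{14}$$

We use the theorem on bounded moments of Mikusiński and Ryll-Nardzewski [11], written for Laplace transforms. *Let $\inf(s_{n+1}-s_n)>0$ and $\sum1/s_n=\infty$. If $\phi$ has an absolutely convergent Laplace transform and $\int_0^\infty\phi(\xi)e^{-s_n\xi}d\xi=O(e^{-As_n})$, then $\phi=0$ a.e. on $(0,A)$.* Reading local information off a Laplace representation in this way is familiar from inverse spectral theory [14].

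**Lemma 7 (Reflection Identity).** *We have $\lambda_n=\alpha+\beta/s_n+O(s_n^{-2})$, where $\alpha=-h_1$ and $\beta=-(p+1)(h_3+h_1/6)$. There is a continuous kernel $k$, with $k(y,0)=\beta$, that has the following property.*

*Let $v$ be bounded, satisfy (13), and vanish a.e. on $|z|<z_0$, where $0\le z_0<\pi$. Then $\hat v=ve^{\alpha\sin z}$ satisfies*
$$\hat v(z)+\hat v(-z)=-\sin z\int_{-z}^z\hat v(y)\,\sin y\;k(y,\cos y-\cos z)\,dy\tag{15}$$
*for a.e. $z$ in a right neighborhood of $z_0$.*

*Proof.* Multiply $w$ by a smooth, nonnegative cutoff that equals $1$ near $0$ and has small support. Let $W(\lambda,s)$ be the integral in (13) for this function. Pairing $z$ with $-z$ and substituting $\xi=1-\cos z$ gives
$$W(\lambda,s)=\int_0^\infty\xi^{\nu-1}A(\xi,\lambda)e^{-s\xi}d\xi,\qquad\nu=\tfrac{p+1}2 .$$
Here $A$ is smooth and compactly supported in $\xi\geq0$, because smooth even functions of $z$ are smooth functions of $\xi$ near $0$. It is entire in $\lambda$, and $A(0,\lambda)$ is a positive multiple of $\lambda+h_1$.

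Subtract a high-order Taylor polynomial of $A$, and integrate the remainder by parts. This yields
$$s^\nu W/\Gamma(\nu)=A(0,\lambda)+\nu\,\partial_\xi A(0,\lambda)/s+O(|s|^{-2}),$$
uniformly for bounded complex $\lambda$ and $\operatorname{Re}s\ge1$. By Rouché's theorem, on a right half-plane $W$ has a unique root $\Lambda(s)$ near $\alpha$. It is holomorphic and real for real $s$, and $\Lambda(s)=\alpha+\beta/s+O(|s|^{-2})$ for some $\beta$.

By Lemma 6, $\lambda_n=O(\sqrt{s_n})$. So (13) for $w$ makes $W(\lambda_n,s_n)$ exponentially small. For all real $\lambda$, $\partial_\lambda W$ is at least a constant times $s^{-\nu}$, since $w(z)\sin z\ge0$ near $0$. Therefore
$$\lambda_n=\Lambda(s_n)+O(e^{-\delta s_n})$$
for some $\delta>0$. In particular, $s_n=\kappa_n+o(1)$, so the tail of this sequence satisfies the hypotheses of the bounded moments theorem.

Uniformly in $z$, we have $(e^{(\Lambda(s)-\alpha)\sin z}-1)/\sin z=\beta/s+O(|s|^{-2})$. The remainder is integrable on vertical lines, so Laplace inversion gives
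$$e^{(\Lambda(s)-\alpha)\sin z}=1+\sin z\int_0^\infty k(z,\xi)e^{-s\xi}d\xi ,$$
where $k$ is continuous, grows at most exponentially in $\xi$, and satisfies $k(z,0)=\beta$.

Consequently, $\int v\,e^{\Lambda(s)\sin z-s(1-\cos z)}dz$ is the Laplace transform of a function whose value at $\xi=1-\cos z$ is
$$\frac{\hat v(z)+\hat v(-z)}{\sin z}+\int_{-z}^z\hat v(y)\sin y\;k(y,\cos y-\cos z)\,dy .$$
By (13) and the support condition, this transform is $O(e^{-(1-\cos z_0+\delta)s_n})$ at $s_n$. The bounded moments theorem gives (15).

Finally, take $v=w$ and $z_0=0$. Comparing the terms of order $z^{p+2}$ gives $2(h_3+h_1/6)=-2\beta/(p+1)$. ∎

#### 3.5.3 Proof of the Theorem

**Step 1: Exponent and prior.** By Lemmas 6 and 7, the two models have the same $\alpha(x)$ and $\beta(x)$. By (14), equality of $\alpha$ gives
$$\tilde V'-V'=\tfrac{p-\tilde p}2L'+(b_1-\tilde b_1)g .$$
Thus, in both models, $h_3+h_1/6\equiv(V'''+V')/6$ modulo $\mathcal S$. Equality of $\beta$ gives $(p-\tilde p)(V'''+V')\in\mathcal S$. Since (11) fails, $\tilde p=p$. Integrating the display over the circle gives $\tilde b_1=b_1$, and hence $\tilde\Pi=\Pi$.

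**Step 2: The loss near zero.** Let $\rho=\tilde b/b-1$, which is smooth with $\rho(0)=0$. Put $\rho_x(z)=\rho(G(x+z)-G(x))$ and $N(r)=\max_{|u|\le r}|\rho(u)|$.

Apply (15) to $w$ and to $\tilde w-w$, which equals $\rho_xw$ near $0$. Eliminating $\hat w(-z)$ gives
$$\hat w(z)\big(\rho_x(z)-\rho_x(-z)\big)=-\sin z\int_{-z}^z\hat w(y)\sin y\,\big(\rho_x(y)-\rho_x(-z)\big)\,k(y,\cos y-\cos z)\,dy .$$
Let $\bar\rho_x(z)$ be the average of $\rho_x$ over $[-z,z]$ with weight $|y|^p$. As $z\downarrow0$, we obtain
$$\rho_x(z)-\rho_x(-z)=-\frac{2z^3}{p+1}\Big[\beta(x)\big(\bar\rho_x(z)-\rho_x(-z)\big)+o(1)\max_{|y|\le z}|\rho_x(y)|\Big].\tag{16}$$

*Nonuniform encoding.* Here $g'$ takes both signs. Where $g'(x)>0$, the error $u=G(x+z)-G(x)$ exceeds $|G(x-z)-G(x)|$ by at least $c_0u^2$, for some $c_0>0$ and small $z$. Where $g'(x)<0$, the two sides are exchanged. Using one point of each kind, (16) gives, for small $r$,
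$$N(r)\le N(r-c_0r^2)+Cr^3N(r).$$
Iterate along $r_{j+1}=r_j-c_0r_j^2$. We have $r_j\to0$ and $\sum r_j^3\le r_0^2/c_0$. Hence $N(r_0)\le N(r_j)\prod_{i<j}(1-Cr_i^3)^{-1}\to0$.

*Uniform encoding.* Here $\rho_x=\rho$ for all $x$, and $\beta$ is nonconstant because (11) fails. Comparing (16) at two points with different $\beta$ gives $\rho(\pm z)=\bar\rho(z)+o(1)N(z)$. The finite quantity $N_1(r)=\sup_{0<|u|\le r}|\rho(u)/u|$ therefore satisfies
$$N_1(r)\le\Big(\frac{p+1}{p+2}+o(1)\Big)N_1(r).$$

In both cases, $\rho=0$ near $0$.

**Step 3: The loss everywhere.** Suppose $\chi=\tilde\psi-\psi$ is not a.e. zero. Let $(-u_-,u_+)$ be the largest interval around $0$ on which it vanishes a.e., so that $u_++u_-<2\pi$. The function $v=\tilde w-w$ satisfies (13). With $a=G(x)$, it vanishes on $(-z_-,z_+)$, where
$$z_+=F(a+u_+)-F(a),\qquad z_-=F(a)-F(a-u_-).$$

Suppose $z_+<z_-$ for some $a$. Then $z_+<\pi$, and (15) gives $|v(z)|\le C\int_{z_+}^z|v|$ just beyond $z_+$. By Grönwall's inequality, $v$ vanishes there, contradicting maximality. The case $z_-<z_+$ is symmetric.

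Thus $z_+=z_-$ for all $a$. Averaging over $a$ gives $u_+=u_-=:u<\pi$. The bounded sequence $F(a+ju)-ju$ then has vanishing second differences, so $F(a+u)=F(a)+u$. In particular, $z_\pm=u$, and $u$ is a period of $g$.

Integrating (15) from $u$ to $u+\zeta$ shows that
$$\int_u^{u+\zeta}|\hat v(z)|\,dz\sim\int_u^{u+\zeta}|\hat v(-z)|\,dz\qquad(\zeta\downarrow0).$$
Put $I_\pm(r)=\int_0^r|\chi(\pm(u+t))|\,dt$, which is positive by maximality. Changing variables gives
$$\log\frac{I_-(G(x)-G(x-\zeta))}{I_+(G(x+\zeta)-G(x))}\longrightarrow D(x):=V(x+u)-V(x-u)+2\alpha(x)\sin u.\tag{17}$$

If $g$ is constant, the left side does not depend on $x$. Then $D$ is constant, so $V\in\operatorname{span}\{1,\cos,\sin\}$. This contradicts $\Pi\notin\Omega_F$.

Otherwise, put $e=g'/g^2$ and choose $x_0$ with $e(x_0)=0$. The reciprocals of the two arguments in (17) differ by $e(x)+o(1)$. Subtracting (17) at $x_0$, we find that the monotone function $\Theta(y)=\log I_-(1/y)$ satisfies
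$$\Theta\big(y+e(x)+o(1)\big)-\Theta(y)\longrightarrow D(x)-D(x_0)\qquad(y\to\infty).$$
The map $y\mapsto y+e(x)+o(1)$ here is an increasing homeomorphism near infinity. If $e(x)\ne0$, summing along an orbit of this map or its inverse gives
$$\Theta(y)/y\to(D(x)-D(x_0))/e(x).$$

Hence $D-D(x_0)$ is a fixed multiple of $e$ wherever $e\ne0$. Where $e(x)=0$, monotonicity of $\Theta$ places $D(x)$ between values of $D$ at points where $e$ is arbitrarily small and of either sign. So $D(x)=D(x_0)$ there.

Thus $D\in\operatorname{span}\{1,g'/g^2\}$. By (14), this implies (12), a contradiction. Therefore $\tilde\ell=\ell$. ∎

## 4 Identifiability in Other Situations

### 4.1 Truncated Sensory Noise

In [6], the noise on an interval is truncated so that $m\in[0,1]$.

**Corollary 4.** *Theorem 1 holds with truncated noise if, in both models, $F$ and $\Pi$ are analytic on $[0,1]$ and $b$ is analytic on each of $[-1,0]$ and $[0,1]$.*

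*Proof.* Let $A_s(y)=\log\int_0^1e^{smy-sm^2/2}dm$. The posterior is proportional to $\Pi e^{smF-A_s(F)}$. This makes sense for all real $m$, and Lemma 1 applies to it.

Remove motor noise and guesses as before. The log likelihood ratio of stimuli $\theta$ and $0$, at the estimate $f(m)$, is $smF(\theta)$ plus a constant. Its essential oscillation $sF(\theta)$ determines $s$ and $F$. The law of the estimate then determines $f$ on $[0,1]$, outside a countable set.

By the implicit function theorem, the root $m$ of the balance equation is analytic in $a\in(0,1)$. The roots for the two models agree at uncountably many $a$, and hence everywhere. This gives (∗).

The posteriors have the form (4), with $Q=(A_{s_2}-A_{s_1})(F)$ minus its affine part in $F$, which we absorb into $m$ and the normalization. To see that $\eta>0$, note that
$$A_s''(0)=s\operatorname{Var}(Z\mid0<Z<\sqrt s).$$
The derivative of $\operatorname{Var}(Z\mid0<Z<r)$ in $r$ has the sign of $(r-\text{mean})^2-\text{variance}$. This is positive because the mean is at most $r/2$.

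Steps 1 and 2 of Theorem 1 now apply, and analyticity replaces Step 3. ∎

### 4.2 Finitely Many Trials

**Corollary 5.** *Let trials be independent, with stimuli uniform on $[0,1]$ and two equally likely, distinct noise levels. There is a single estimator that is strongly consistent for every interval model with a symmetric loss normalized by $\ell(1)=1$. It recovers $F$ and $\ell$ uniformly, and $\Pi$ in $L^1$.*

*Proof.* Let $\mathfrak M_N$ consist of those models that satisfy the following.

1. The pieces of $F,\Pi,b$ have length at least $1/N$. They extend holomorphically to their $1/N$-neighborhoods, with bound $N$.
2. $F',\Pi,b\ge1/N$.
3. The numbers $p,\sigma_1,\sigma_2,|\sigma_1-\sigma_2|,1-\gamma$ and, if nonzero, $\tau$ lie in $[1/N,N]$.

These sets increase and exhaust the class. By Montel's theorem, they are compact for the stated convergence together with convergence of the noise parameters.

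Along a convergent sequence of models, the risks converge uniformly in $a$. So the estimates converge wherever the limiting minimizer is unique, which by Lemma 1 excludes only countably many $m$. In each condition, the joint distribution functions of stimulus and response therefore converge. The convergence is uniform because the limit is continuous.

After $n$ trials, take the smallest $N$ for which a fixed countable dense subset of $\mathfrak M_N$ contains a model within $n^{-1/4}$ of the empirical distribution functions. Output the first such model, or an arbitrary one if there is none.

Almost surely, the empirical error is $o(n^{-1/4})$. The outputs thus eventually lie in one compact set, and every limit point has the true law. Response distributions depend continuously on $\theta$, so they agree at every stimulus. By Theorem 1, the limit point is the true model. ∎
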